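\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{\bf Least Squares Inference for $\eps$-Greedy Decision-Making: A Necessary and Sufficient Exploration Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals from an online experiment are reliable only if the policy explores enough, and exploration is costly. We determine how much is enough for the online ordinary least squares estimator under the $\eps$-greedy policy in a two-armed linear contextual bandit. Chen, Lu and Song (2021) derived a normal limit with a consistent plug-in variance from the condition $t\eps_t^2\to\infty$. We give a necessary and sufficient condition for this conclusion. For covariates with a density bounded above and below on a box, and errors with full support, it yields three exact thresholds. When each action is optimal for some covariates, the threshold is $\sum_s\eps_s=\infty$, however slow the divergence. To cover all pairs of distinct parameters, it is $t^{-2/3}\sum_{s\le t}\eps_s\to\infty$. To cover equal parameters too, it is $t^{-1}\sum_{s\le t}\eps_s\to1$. Below the second threshold we exhibit a $t$-statistic whose limit is a strictly negative functional of Brownian motion.
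\end{abstract}

\section{Introduction}
Many clinical and commercial experiments now assign treatments one individual at a time, using the individual's features and the outcomes observed so far. The contextual bandit is the standard model for such experiments. When the experiment ends, the analyst usually regresses rewards on features and reports the usual standard errors. Since the design was chosen in response to earlier errors, this practice needs justification. Random exploration can supply it, but each random decision costs reward; see \citet{ma2026} for a general account of this trade-off. It is therefore useful to know exactly how much exploration the usual analysis needs.

There are two main approaches to inference from bandit data. One modifies the estimator by debiasing or weighting \citep{deshpande2018,zhang2021,guo2026}. The other keeps ordinary least squares (OLS) and verifies the stability condition of \citet{laiwei1982}, which asks that the design matrix be asymptotically nonrandom. Stability holds for the Upper Confidence Bound algorithm \citep{khamaru2024}. For several other policies, including batched versions of $\eps$-greedy, stability or normality is known to fail when actions are tied \citep{zhang2020,praharaj2025,han2026}.

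The closest work to ours is \citet{chen2021}. Their Theorem 3.1 states that the online OLS estimator under the $\eps$-greedy policy is asymptotically normal, with a consistent plug-in variance, if $\eps_t$ is non-increasing and $t\eps_t^2\to\infty$. Later work has allowed less exploration. \citet{arya2023} proved consistency of a kernel estimator when $\sum_{s\le t}\eps_s^{-1}=o(t^2)$. \citet{shen2026} obtained Gaussian limits for a stochastic gradient iterate under decaying and zero exploration rates, with regret of order $\sqrt t$. Under covariate diversity, exploration can be dropped altogether \citep{bastani2021,duan2024}, but that condition fails in a model with an intercept. These results give sufficient conditions. To our knowledge, none determines the schedules under which OLS inference holds.

We make three contributions. First, when each action is optimal for some covariates, we show that $\sum_s\eps_s=\infty$ suffices for a broad class of covariate distributions. This holds at every such parameter value, and it cannot be weakened if the errors have full support. The general theory of \citet{laiwei1982} needs the smallest eigenvalue of the design matrix to outgrow the logarithm of the largest. It therefore does not reach even the schedule $\eps_t=1/t$, and a different argument is required.

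Second, when one action is never strictly better than the other, we find a necessary and sufficient condition that compares the exploration rate with the probability of a near tie. For a bounded density, the worst case among distinct parameters puts the threshold at $\eps_t\asymp t^{-1/3}$. Thus $t\eps_t^2\to\infty$ asks for too much in the first situation and too little in the second. Third, in an example below the threshold we identify the non-normal limit of the $t$-statistic.

Section \ref{sec:setting} describes the model and the policy. Section \ref{sec:main} contains the main theorem, and Section \ref{sec:below} the non-normal limit. Section \ref{sec:disc} discusses regret and open questions. The proofs are in the supplementary material that follows.

\section{Model and Decision Policy}\label{sec:setting}
In round $t$ we observe $x_t=(1,z_t^T)^T\in\R^d$, $d\ge2$, choose $a_t\in\{0,1\}$, and receive
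\begin{equation}
y_t=x_t^T\beta_{a_t}+e_{a_t,t}.
\end{equation}
The triples $(x_t,e_{0,t},e_{1,t})$ are i.i.d., and the errors are independent of the covariates. The first $T_0$ actions are fixed in advance and include each action at least $d$ times. A randomized warm-up with this property is covered by conditioning on it. For $t\ge T_0$ the online OLS estimator is
\begin{equation}
\hat\beta_{i,t}=G_{i,t}^{-1}\sum_{s\le t}I\{a_s=i\}x_sy_s,\qquad G_{i,t}=\sum_{s\le t}I\{a_s=i\}x_sx_s^T .
\end{equation}
Let $N_{i,t}$ be the number of uses of action $i$ and $\hat\sigma_{i,t}^2$ its mean squared residual.

Let $\eps_t\in[0,1]$ be any nonrandom sequence, with $\eps_t=1$ for $t\le T_0$. It need not be monotone or convergent. Independently of everything else, round $t>T_0$ is an \emph{exploration} with probability $\eps_t$, and $a_t$ is then chosen by a fair coin. Otherwise the round is \emph{greedy}, and $a_t=I\{(\hat\beta_{1,t-1}-\hat\beta_{0,t-1})^Tx_t\ge0\}$. This is the policy of \citet{chen2021}. We write
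$$
m_t=\frac12\sum_{s\le t}\eps_s,\qquad \Delta(x)=(\beta_1-\beta_0)^Tx,\qquad F(u)=P(|\Delta(x)|\le u).
$$
Action $i$ is \emph{competitive} if $P\{(\beta_i-\beta_{1-i})^Tx>0\}>0$. The problem is \emph{crossing} if both actions are competitive, \emph{dominated} if exactly one is, and \emph{tied} if $\beta_0=\beta_1$.

\section{Inference Under General Exploration Schedules}\label{sec:main}

\subsection{Parameter Consistency}
We use the following conditions on the covariates and errors.

\begin{assumption}\label{as:1}
The vector $z_t$ has a Lebesgue density on $\R^{d-1}$, and $\|x_t\|\le L$.
\end{assumption}

\begin{assumption}\label{as:2}
For $i=0,1$, $\E e_{i,t}=0$, $\E e_{i,t}^2=\sigma_i^2>0$, and $\E|e_{i,t}|^p<\infty$ for some $p\in(2,4]$.
\end{assumption}

Assumption \ref{as:1} is the covariate condition of \citet{chen2021}. It makes $\Sigma=\E xx^T$ positive definite and $G_{i,T_0}$ invertible almost surely. Assumption \ref{as:2} relaxes their subgaussian tails.

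Call the covariates \emph{regular} if $z_t$ is supported on a compact convex set on which its density lies between two positive multiples of $\phi^k$, where $k\ge0$ and $\phi$ is concave and nonnegative. Examples are uniform and truncated normal distributions on any convex body, products of beta distributions with parameters at least one, and Dirichlet distributions with parameters at least one.

\begin{assumption}\label{as:3}
Either (a) $\limsup_t m_t/\log t=\infty$, or (b) $m_t\to\infty$ and the covariates are regular.
\end{assumption}

The condition $t\eps_t^2\to\infty$ gives $m_t/\sqrt t\to\infty$, so it is much stronger than (a). With little exploration, the danger is that a poor early estimate keeps a competitive action almost unused, as in the incomplete learning of \citet{lairobbins1982}. The next result rules this out.

\begin{proposition}[Growth of the design matrix]\label{prop:growth}
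Under Assumptions \ref{as:1}--\ref{as:3} there is a constant $c>0$ such that, almost surely, $\lmin(G_{i,t})\ge ct$ for every competitive action $i$ and all large $t$.
\end{proposition}

Case (a) follows from the least squares bound of \citet{laiwei1982}, by an argument like that of \citet{goldenshluger2013}. Case (b) is harder, because the greedy decisions might pile up in a shrinking cap of the support and outweigh the few random ones. We show that such a cap repeatedly has a fixed chance of closing, after which many explorations are needed to reopen it.

Let $\Sigma_1=\E[xx^TI\{\Delta(x)\ge0\}]$ and $\Sigma_0=\Sigma-\Sigma_1$. If the greedy rounds used the true parameters, the expected design matrix would be, up to the warm-up,
\begin{equation}
\Gamma_{i,t}=m_t\Sigma+(t-2m_t)\Sigma_i .
\end{equation}

\begin{corollary}[Estimation for a competitive action]\label{cor:comp}
Under Assumptions \ref{as:1}--\ref{as:3}, every competitive action satisfies $\|\hat\beta_{i,t}-\beta_i\|^2=O(\log t/t)$ and $G_{i,t}=\Gamma_{i,t}+o(t)$ almost surely. Moreover $\Gamma_{i,t}^{1/2}(\hat\beta_{i,t}-\beta_i)\overset{d}{\to}\mathcal N_d(0,\sigma_i^2I_d)$.
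\end{corollary}

\subsection{Parameter Inference}
Comparing the actions requires inference for both. We say that \emph{normal inference holds} if there are nonrandom positive definite matrices $B_{i,t}$ with $\lmin(B_{i,t})\to\infty$ such that
\begin{gather}
B_{i,t}^{-1/2}G_{i,t}B_{i,t}^{-1/2}\overset{p}{\to}I_d,\quad i=0,1,\label{eq:stable}\\
\Big(\sigma_i^{-1}B_{i,t}^{1/2}(\hat\beta_{i,t}-\beta_i)\Big)_{i=0,1}\overset{d}{\to}\mathcal N_{2d}(0,I_{2d}).\label{eq:clt}
\end{gather}
Since $\hat\sigma_{i,t}^2\to\sigma_i^2$ whenever $N_{i,t}\to\infty$ (Lemma \ref{lem:energy}), the stability condition \eqref{eq:stable} says that the plug-in variance $\hat\sigma_{i,t}^2G_{i,t}^{-1}$ is consistent. The two displays together justify the usual Wald interval for every linear combination of $\beta_0$ and $\beta_1$. The conclusion of Theorem 3.1 of \citet{chen2021} is the case in which $B_{i,t}/t$ is a fixed matrix.

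\begin{theorem}[Exact condition for normal inference]\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3} the following are equivalent.
\begin{enumerate}[(i)]
\item The problem is crossing, or
\begin{equation}\label{eq:crit}
\sum_{s\le t}(1-\eps_s)\,F\!\left(\frac{y}{\sqrt{m_s}}\right)=o(m_t)\quad\text{for every }y>0.
\end{equation}
\item Normal inference holds with $B_{i,t}=\Gamma_{i,t}$.
\item Condition \eqref{eq:stable} holds for some nonrandom positive definite matrices $B_{i,t}$.
\end{enumerate}
If instead Assumptions \ref{as:1} and \ref{as:2} hold, $\sum_s\eps_s<\infty$, and $e_{0,t}$ has support $\R$, then $\hat\beta_{0,t}$ is inconsistent and normal inference fails.
\end{theorem}

An action that is not competitive is estimated from about $m_s$ random decisions, so its error is of order $m_s^{-1/2}$. The left side of \eqref{eq:crit} counts the greedy rounds whose decision an error of this size can reverse. The theorem says that these rounds must be negligible next to the random ones. There is no logarithmic slack, and no other normalization can repair a failure.

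\begin{corollary}[Three thresholds]\label{cor:three}
Let $z_t$ be supported on a box, with density bounded above and away from zero there. Let the errors satisfy Assumption \ref{as:2} and have support $\R$. For an arbitrary schedule, normal inference holds
\begin{enumerate}[(i)]
\item at any given crossing pair $(\beta_0,\beta_1)$ if and only if $\sum_s\eps_s=\infty$;
\item at all pairs with $\beta_0\ne\beta_1$ if and only if $t^{-2/3}\sum_{s\le t}\eps_s\to\infty$;
\item at all pairs if and only if $t^{-1}\sum_{s\le t}\eps_s\to1$.
\end{enumerate}
\end{corollary}

For a particular dominated problem less may suffice. If $|\Delta(x)|$ is bounded away from zero, \eqref{eq:crit} holds as soon as $m_t\to\infty$. If $F(u)\asymp u^\gamma$ near zero and $\eps_t\asymp t^{-\alpha}$ with $0<\alpha<1$, it holds exactly when $\alpha<\gamma/(\gamma+2)$. In a tied problem $F\equiv1$, so the theorem of \citet{chen2021} must be read as excluding ties unless $\eps_t\to1$. This agrees with the findings of \citet{zhang2020,zhang2021} on ties.

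\section{Extension to Insufficient Exploration}\label{sec:below}
A failure of \eqref{eq:crit} can distort the studentized estimator even when the optimal action is almost surely unique. Consider a treatment whose benefit is proportional to a nonnegative covariate. Let $\iota=(1,0,\dots,0)^T$.

\begin{theorem}[Non-normal limit of the $t$-statistic]\label{thm:limit}
Let $d=2$, and let $z_t$ be supported on $[0,1]$ with density bounded above and away from zero. Suppose that $\Delta(x)=\gamma z$ with $\gamma>0$, that Assumption \ref{as:2} holds, and that $\eps_t=t^{-\alpha+o(1)}$ with $1/3<\alpha<1$. Then
$$
\frac{\iota^T(\hat\beta_{0,t}-\beta_0)}{\hat\sigma_{0,t}(\iota^TG_{0,t}^{-1}\iota)^{1/2}}\overset{d}{\to}\frac{W(\tau)}{\sqrt\tau},\qquad
\tau=\inf\Big\{q:\int_0^qI\{W(v)<0\}\,dv>1\Big\},
$$
where $W$ is a standard Brownian motion. The limit is negative almost surely.
\end{theorem}

An overestimate of the intercept triggers greedy decisions that quickly correct it, while an underestimate must wait for random ones. This is the mechanism behind the negative bias studied by \citet{nie2018}. Here it is so strong that the estimate lies below the truth with probability tending to one. The theorem covers the schedules proportional to $t^{-0.499}$, $\log t/\sqrt t$ and $\log\log t/\sqrt t$ suggested by \citet{chen2021}, whose limiting variance for action 0 is undefined in this example.

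\section{Discussions}\label{sec:disc}
\subsection{Regret Bound}
Consider a crossing problem satisfying Assumptions \ref{as:1}--\ref{as:3} and the margin condition $F(u)\le Cu$, which holds for any bounded density. Let $R_t$ be the sum of $|\Delta(x_s)|$ over the rounds $s\le t$ in which the inferior action is chosen. A greedy mistake requires $|\Delta(x_s)|\le L\sum_i\|\hat\beta_{i,s-1}-\beta_i\|$. Hence the conditional mean of the $s$th term is at most $C\eps_s+C\sum_i\|\hat\beta_{i,s-1}-\beta_i\|^2$. By Proposition \ref{prop:growth}, $\|\hat\beta_{i,s}-\beta_i\|$ is eventually at most $\|\sum_{r\le s}I\{a_r=i\}x_re_{i,r}\|/(cs)$, whose second moment is $O(1/s)$. Lemma \ref{lem:sl} gives
$$
R_t=O_P(m_t+\log t).
$$
Thus, for regular covariates, $\eps_t=1/t$ gives regret $O_P(\log t)$ and root-$t$ normal inference, with no tuning to the problem. Under $t\eps_t^2\to\infty$, exploration alone costs more than $\sqrt t$. Our bound is in probability, and we make no claim about expected regret.

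\subsection{Conclusions and Future Work}
For regular covariates and errors with full support, Theorem \ref{thm:main} decides whether normal inference holds for every schedule and every parameter value. For other densities we have not treated schedules with $m_t\to\infty$ and $m_t=O(\log t)$. Our necessity statement concerns \eqref{eq:stable}, and we proved non-normality of a studentized statistic only in the setting of Theorem \ref{thm:limit}. It would be useful to find the limit laws at the critical rate and at ties, and to treat more than two actions.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Section \ref{sec:proofs} proves the main results, using five lemmas collected in Section \ref{sec:tech}. A \emph{pull} of an action is a round in which it is chosen, and $\cF_t$ is the history through round $t$. We write $\|g\|_S^2=g^TSg$ and
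$$
M_{i,t}=\sum_{s\le t}I\{a_s=i\}x_se_{i,s},\qquad \delta_{i,t}=\hat\beta_{i,t}-\beta_i=G_{i,t}^{-1}M_{i,t},\qquad V_{i,t}=\|\delta_{i,t}\|_{G_{i,t}}^2 .
$$
Note that $\iota^Tx=1$ and $\|\iota\|_{G_{i,t}}^2=N_{i,t}$. The letters $c,C$ denote positive nonrandom constants that may change between lines. Almost sure $O(\cdot)$ bounds may have random constants. If $m_t\to\infty$, Lemma \ref{lem:sl} shows that, for each action, almost surely
\begin{equation}\label{eq:expl}
\sum_{\text{exploration pulls }s\le t}x_sx_s^T=m_t\Sigma+o(m_t).
\end{equation}
No argument depends on how the greedy rule breaks ties. In a dominated problem we may therefore label the actions so that $\Delta(x)>0$ almost surely. We let $A_t$ be the number of greedy pulls of action 0 through round $t$. Such a pull in round $s$ requires
\begin{equation}\label{eq:mistake}
\Delta(x_s)\le(\delta_{0,s-1}-\delta_{1,s-1})^Tx_s ,
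\end{equation}
and in a greedy round strict inequality forces one.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:growth}}
Fix a competitive action $i$ and put $\theta=\beta_i-\beta_{1-i}$. Choose $\varkappa>0$ with $q=P(\theta^Tx>2\varkappa)>0$. Call round $s$ \emph{favorable} if $\theta^Tx_s>2\varkappa$ and it is not an exploration selecting $1-i$. These events are independent with probability at least $q/2$. So almost surely $(t,2t]$ contains at least $qt/3$ favorable rounds for all large $t$. Let $\Omega_0=\{\lmin(G_{i,t})=O(\log t)\}$.

\medskip\noindent\emph{Step 1: the conclusion holds almost surely outside $\Omega_0$.}
By Lemma \ref{lem:energy} there is a random $R$ such that $\lmin(G_{i,t})\ge R\log t$ implies $L\|\delta_{i,s}\|\le\varkappa$ for all $s\in[t,2t]$. Outside $\Omega_0$ there are arbitrarily large such $t$. In a favorable round $s\in(t,2t]$, either action $i$ is pulled, or action $1-i$ is pulled with $\delta_{1-i,s-1}^Tx_s>\varkappa$. By Lemma \ref{lem:energy} the latter occurs $O(\log t)$ times. Hence $N_{i,2t}\ge qt/4$, and Lemma \ref{lem:slab} gives $\lmin(G_{i,2t})\ge ct\ge R\log(2t)$. Induction along $t,2t,4t,\dots$ proves the conclusion.

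Under Assumption \ref{as:3}(a), $P(\Omega_0)=0$ by \eqref{eq:expl}. The remaining steps show the same under (b).

\medskip\noindent\emph{Step 2: indexing by pulls.}
A regular density is bounded, so on $\Omega_0$ Lemma \ref{lem:slab}(b) gives $N_{i,t}\le t^{3/4}$ eventually. Then $\|\delta_{1-i,t}\|^2=O(\log t/t)$ by Lemmas \ref{lem:energy} and \ref{lem:slab}(a).

Let $G_n$, $\delta_n$ and $\hat\theta_n=\theta+\delta_n$ refer to action $i$ after $n$ pulls. By \eqref{eq:expl}, $\lmin(G_n)\to\infty$. Let $b_n$ be the value of $\hat\beta_i-\hat\beta_{1-i}$ just before pull $n+1$. On $\Omega_0$, for all large $n$,
\begin{equation}\label{eq:close}
\|b_n-\hat\theta_n\|\le n^{-3/5}.
\end{equation}
Let $K$ be the support of $x_t$. Define the cap $K(b)=\{x\in K:b^Tx\ge0\}$ and its depth $D(b)=\max_{x\in K}b^Tx$.

Let $\cG_n$ contain the history before pull $n+1$, the round of that pull, and whether it is greedy. Write $\E_n$ for expectation given $\cG_n$. We call the index $n$ greedy or exploratory according to pull $n+1$, and denote the covariate and error of that pull by $x$ and $e$. Given $\cG_n$, $x$ has the covariate distribution, conditioned on $K(b_n)$ if $n$ is greedy, and $e$ is a fresh independent error. Put
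$$
u_n=\delta_n^Tx,\qquad h_n=x^TG_n^{-1}x,\qquad w_n=\min\{1,\E_n(h_n+u_n^2)\}.
$$
The variable $(h_n+u_n^2)w_n/\E_n(h_n+u_n^2)$ is bounded by Lemma \ref{lem:cap}(a), is at most $h_n+u_n^2$, and has conditional mean $w_n$. Lemmas \ref{lem:sl} and \ref{lem:energy} therefore give, almost surely,
\begin{equation}\label{eq:budget}
\sum_{n\le N}\{w_n+u_n^2+h_n(1+e^2)\}=O(\log N).
\end{equation}
For a set $S$ of indices let $\operatorname{dens}(S)=\limsup_N(\log N)^{-1}\sum_{n\in S,\,n\le N}1/n$. Fix $\eta\in(0,1)$.

\medskip\noindent\emph{Step 3: shallow caps.}
Call a greedy index \emph{shallow} if $D(b_n)\le\eta/\sqrt n$. We claim that on $\Omega_0$
\begin{equation}\label{eq:shallow}
\operatorname{dens}(\text{shallow indices})\le R'\eta,
\end{equation}
where $R'$ is finite, random, and does not depend on $\eta$. The proof is a discrete version of the usual occupation time estimate for semimartingales.

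Let $K^\circ=\{\vartheta:\vartheta^Tx\le0\text{ on }K\}$ and $p_n=\hat\theta_n+2\eta\iota/\sqrt n$. Let $\vartheta_n$ be the projection of $p_n$ on $K^\circ$ in the norm $\|\cdot\|_{G_n}$, and $T_n=\|p_n-\vartheta_n\|_{G_n}$. Put $g_n=(p_n-\vartheta_n)/T_n$, or $g_n=0$ if $T_n=0$. The distance to $K^\circ$ is a convex function with subgradient $G_ng_n$ at $p_n$, and it increases with the matrix defining the norm. Also $\hat\theta_{n+1}-\hat\theta_n=G_n^{-1}x(e-u_n)/(1+h_n)$. Hence
$$
T_{n+1}\ge T_n+k_n(e-u_n)-\eta/n,\qquad k_n=\frac{g_n^Tx}{1+h_n},\qquad k_n^2\le h_n\to0 .
$$
If $n$ is shallow and large, \eqref{eq:close} shows that $p_n-4\eta\iota/\sqrt n\in K^\circ$, so $T_n\le4\eta$. It also shows that the pulled covariate satisfies $p_n^Tx\ge\eta/\sqrt n$. Thus $T_n>0$, $g_n^Tx\ge1/(4\sqrt n)$, and $k_n\ge1/(8\sqrt n)$.

Let $\varphi$ be a bounded function whose derivative is zero on $(-\infty,-\eta]$, rises linearly to one at $5\eta$, falls to zero with slope $-1$, and then stays zero. It is nondecreasing and $1$-Lipschitz, $\varphi''\ge-1$, and $\varphi''=1/(6\eta)$ on $(-\eta,5\eta)$. Therefore
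$$
\varphi(T_{n+1})-\varphi(T_n)\ge\varphi'(T_n)k_ne-\frac{h_ne^2+h_n+u_n^2}{2}-\frac\eta n+\frac{k_n^2e^2}{12\eta}I\{T_n\le4\eta,\ |k_ne|\le\eta\}.
$$
Sum over $n\le N$. The left side stays bounded. The first term on the right sums to $o(\log N)$ by Lemma \ref{lem:sl}, and the second is controlled by \eqref{eq:budget}. Fix $\bar e$ such that $e$ takes both signs with positive probability on $\{|e|\le\bar e\}$. We obtain
$$
\limsup_N\frac1{\log N}\sum_{n\le N\text{ shallow}}\frac{e^2I\{|e|\le\bar e\}}n\le R''\eta
$$
with $R''$ free of $\eta$. Another use of Lemma \ref{lem:sl} gives \eqref{eq:shallow}.

\medskip\noindent\emph{Step 4: caps of depth comparable to $n^{-1/2}$.}
Call $n$ \emph{inaccurate} if $\|\delta_n\|>\varkappa/(2L)$, and \emph{accurate} otherwise. Call $n$ \emph{critical} if it is inaccurate, greedy and not shallow, satisfies \eqref{eq:close}, and has $\E_n(h_n+u_n^2)\le1/(\eta n)$. We claim that on $\Omega_0$
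\begin{equation}\label{eq:critical}
\operatorname{dens}(\text{critical indices})=0 .
\end{equation}
As in support theorems for diffusions, we show that the estimate follows a prescribed path with probability bounded below. The path lowers the intercept until the cap closes.

Fix $A>1$ and condition on $\cG_n$ at a critical index $n$. Constants in this step may depend on $\eta$ but not on $A$ or $n$. We take $\lmin(G_n)$, and hence $n$, larger than a threshold depending on $A$ and $\eta$, and $o(1)$ refers to $\lmin(G_n)\to\infty$. In the martingale arguments of this step, the covariate of an exploration pull $k+1$ is treated as known at index $k$; the definition of $w_k$ is unchanged.

Write $b=b_n$ and $D=D(b)$. Define $s(x)$ and $K_\alpha$ as in Lemma \ref{lem:cap}(b), and let $|g|_0=\max_{x\in K_0}|g^Tx|$. By Lemma \ref{lem:cap}(a) there is a constant $H\ge1$ with
\begin{equation}\label{eq:H}
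|g|_0\le H\|g\|_{G_n}/\sqrt n\quad\text{for all }g,\qquad |\delta_n|_0\le H/\sqrt n .
\end{equation}
Lemma \ref{lem:cap}(b) with $\alpha=0$ gives $\|\delta_n\|\le C\|b\|\,|\delta_n|_0/D$. As $n$ is inaccurate, $\|b\|\le C\|\delta_n\|$. Hence $\eta\le D\sqrt n\le C$.

Put $\zeta=1/(40H)$. Choose equally spaced levels $0=\alpha_0<\dots<\alpha_{J-1}=1-\zeta$ with spacing at most $\zeta/(8H)$, and let $\alpha_J=1+\zeta$. Put $\gamma_j=\alpha_j-\alpha_{j-1}$ and $\omega=\zeta/(10J)$. We may assume $Ln^{-3/5}\le\omega D$.

An \emph{attempt} consists of stages $j=1,\dots,J$, the first beginning at $n_1=n$. If stage $j$ begins at index $n_j$, set
$$
\vartheta=\hat\theta_{n_j}-\gamma_jD\iota,\qquad \psi_k=\|\hat\theta_k-\vartheta\|_{G_k}^2,\qquad \psi^*=2n\gamma_j^2D^2\in[c,C].
$$
At each index $k\ge n_j$, apply the first of the following rules that is relevant.
\begin{enumerate}[1.]
\item The attempt \emph{fails} if $\psi_k>2\psi^*$, or if the stage has used $\lfloor n/(2J)\rfloor$ greedy pulls.
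\item The attempt \emph{succeeds} if \eqref{eq:close} is false at $k$, or if the sum of $1+u_l^2$ over exploratory indices $l\in[n,k]$ exceeds $A$.
\item If $j<J$ and $|\hat\theta_k-\vartheta|_0\le\omega D$, stage $j+1$ begins at $n_{j+1}=k$.
\item Otherwise the stage continues with pull $k+1$.
\end{enumerate}
The attempt ends by index $3n/2+A\le2n$. Thus $\psi_{n_j}=n_j\gamma_j^2D^2\le\psi^*$. By induction on $j$,
\begin{equation}\label{eq:target}
|\vartheta-(b-\alpha_jD\iota)|_0\le j\omega D .
\end{equation}

Suppose that stage $j$ continues at index $k$, and put $v=(\hat\theta_k-\vartheta)^Tx$. We show that if $k$ is greedy, then
\begin{equation}\label{eq:nondeg}
h_k+u_k^2+v^2\le C/n,\qquad \E_kv^2\ge c/n .
\end{equation}
By \eqref{eq:H}, $|\hat\theta_k-\vartheta|_0\le2H\gamma_jD$. With \eqref{eq:close} and \eqref{eq:target} this gives
$$
|b_k-(b-\alpha_jD\iota)|_0\le r_jD,\qquad r_j=2H\gamma_j+(J+1)\omega .
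$$
Here $r_j\le\zeta/2$ for $j<J$, and $r_j\le1/8$ for all $j$. If $x\in K$ and $s(x)<-1$, Lemma \ref{lem:cap}(b) gives $b_k^Tx/D\le s(x)+\{1-s(x)\}/4<0$. So $K(b_k)\subset K_{-1}$, and on this set $|g^Tx|\le4|g|_0$ for every $g$. Since also $|\hat\theta_k-\hat\theta_n|_0\le2D$, the first part of \eqref{eq:nondeg} follows from \eqref{eq:H}.

If $j<J$, then $K(b_k)\supset K_{1-\zeta/2}$. As rule 3 did not apply, Lemma \ref{lem:cap}(b) gives
$$
\omega D<|\hat\theta_k-\vartheta|_0\le(4/\zeta)\max_{x\in K(b_k)}|(\hat\theta_k-\vartheta)^Tx| ,
$$
and Lemma \ref{lem:cap}(a) yields the second part. If $j=J$, every $x\in K(b_k)$ has $\hat\theta_k^Tx\ge-\omega D$ and, by \eqref{eq:target}, $\vartheta^Tx\le(-\zeta+4J\omega)D$. Then $v\ge\zeta D/2$. This proves \eqref{eq:nondeg}.

Identity \eqref{eq:recursion}, with reference point $\vartheta$ and error $e+v-u_k$, gives
$$
\psi_{k+1}-\psi_k=\frac{2ve+v^2-2u_kv+h_k(e+v-u_k)^2}{1+h_k}.
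$$
At a greedy index this is at most $2ve/(1+h_k)+C(1+e^2)/n$, so its conditional mean is at most $C/n$. Restricting to $|e|\le\bar e$ and using \eqref{eq:nondeg}, its negative part has conditional second moment at least $c/n$. Since $\exp(y)\ge1+y+y_+^2/2$, for every sufficiently large constant $\Lambda$ and all large $n$,
$$
\E_k\exp\{-\Lambda(\psi_{k+1}-\psi_k)\}\ge1-C\Lambda/n+c\Lambda^2/n\ge\exp(c_1\Lambda^2/n),
$$
where $c_1>0$ does not depend on $\Lambda$. At an exploratory index, $u_k^2\le A$, $h_k=o(1)$ and $v^2\le h_k\psi_k=o(1)$. By Jensen's inequality the same conditional expectation is then at least $1-o(1)$. There are at most $A$ such pulls. Apply optional stopping to $\exp(-\Lambda\psi_k)$ divided by the product of these lower bounds. Conditionally on the start of the stage,
$$
\{1-o(1)\}\exp(-\Lambda\psi^*)\le P(\text{no failure in the stage})+\exp(-2\Lambda\psi^*)+\exp\{-c_1\Lambda^2/(3J)\}.
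$$
As $\psi^*\in[c,C]$, we can fix $\Lambda$, independently of $A$, so that the last two terms sum to at most $\exp(-\Lambda\psi^*)/4$. Each stage therefore avoids failure with probability bounded below. Stage $J$ can end only in failure or success. So the attempt succeeds with conditional probability at least a constant $\pi>0$ that does not depend on $A$.

At every index $l$ of a successful attempt, $\|\hat\theta_l-\hat\theta_n\|_{G_n}\le C$, and so $\|\delta_l\|\ge\varkappa/(4L)$. An exploratory index then has $w_l\ge c$. Thus a success means that \eqref{eq:close} is violated, or that $\sum_{l=n}^{2n}(w_l+u_l^2)\ge cA$.

Now start an attempt at the first critical index of each block $[2^r,2^{r+1})$ that contains one. Attempts with $r$ of the same parity do not overlap. By Lemma \ref{lem:sl}, applied to each parity, the number of successes is at least $\pi/2$ times the number of attempts, minus $O(1)$. On $\Omega_0$, \eqref{eq:close} is violated only finitely often. By \eqref{eq:budget}, the number of blocks below $N$ containing a critical index is at most $O(\log N)/A+O(1)$, where the constant in $O(\log N)$ is free of $A$. Each block contributes at most one to $\sum1/n$. Letting $A\to\infty$ proves \eqref{eq:critical}.

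\medskip\noindent\emph{Step 5: conclusion.}
Work on $\Omega_0$. An inaccurate exploratory index has $w_n\ge c$. So every large inaccurate index is shallow, or critical, or has $w_n>1/(\eta n)$. Indices of the last kind contribute at most $\eta\sum_{n\le N}w_n$ to $\sum_{n\le N}1/n$. Use \eqref{eq:budget}, \eqref{eq:shallow} and \eqref{eq:critical}, and let $\eta\to0$ along a sequence. This gives $\operatorname{dens}(\text{inaccurate indices})=0$.

Consequently, for all large $N$, at least $\sqrt N$ indices below $N$ are accurate. At a large accurate index of either type, \eqref{eq:close} gives $\E_nxx^T\succeq\E[xx^TI\{\theta^Tx>2\varkappa\}]\succ0$. Lemma \ref{lem:sl} yields $\lmin(G_N)\ge c\sqrt N$ eventually, and Lemma \ref{lem:energy} yields $\delta_N\to0$. Both estimators thus converge to the truth on $\Omega_0$, and action $i$ is pulled in every late favorable round. This contradicts $N_{i,t}\le t^{3/4}$, so $P(\Omega_0)=0$. \qed

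\subsection{Proof of Corollary \ref{cor:comp}}
The rate follows from Proposition \ref{prop:growth} and Lemma \ref{lem:energy}. In a crossing problem both estimators converge and $\Delta(x)\ne0$ almost surely. Hence
$$
\E[I\{a_s=i\}x_sx_s^T\mid\cF_{s-1}]=\eps_s\Sigma/2+(1-\eps_s)\Sigma_i+o(1),
$$
and Lemma \ref{lem:sl} gives $G_{i,t}=\Gamma_{i,t}+o(t)$.

In a dominated problem, fix $\omega>0$. By \eqref{eq:mistake}, a late greedy pull of action 0 with $\Delta(x_s)>\omega$ has $\delta_{0,s-1}^Tx_s>\omega/2$. There are $O(\log t)$ of these by Lemma \ref{lem:energy}, so $\limsup A_t/t\le F(\omega)$. Thus $A_t=o(t)$, and $G_{1,t}=(t-m_t)\Sigma+o(t)=\Gamma_{1,t}+o(t)$ by \eqref{eq:expl}. In both cases $\Gamma_{i,t}\succeq t\Sigma_i/2\succ0$, and Lemma \ref{lem:clt} applies. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Clearly (ii) implies (iii).

\medskip\noindent\textbf{(i) implies (ii).}
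By Lemma \ref{lem:clt} it suffices to prove \eqref{eq:stable} with $B_{i,t}=\Gamma_{i,t}$. Corollary \ref{cor:comp} does so for competitive actions. In a tied problem \eqref{eq:crit} says that $t-2m_t=o(t)$, so there are $o_P(t)$ greedy rounds and \eqref{eq:expl} suffices. There remains action 0 in a dominated problem. Here $\Gamma_{0,t}=m_t\Sigma$, and by \eqref{eq:expl} we must show that $A_t=o_P(m_t)$. We use a Foster--Lyapunov drift argument.

\medskip\noindent\emph{Step 1: a drift inequality.}
Fix a large $t_*$. Let $\tau$ be the first $t\ge t_*$ at which $\lmin(G_{0,t})<c_0m_t$ or $\lmin(G_{1,t})<c_0t$. For small enough $c_0$, \eqref{eq:expl} and Proposition \ref{prop:growth} give $P(\tau<\infty)\to0$ as $t_*\to\infty$. Burkholder's inequality gives $\E\|M_{1,s}\|^p\le Cs^{p/2}$. Since $p>2$, for $y\ge1$,
\begin{equation}\label{eq:arm1}
\sum_{t_*<s\le t}P\Big(s\le\tau,\ \|\delta_{1,s-1}\|>\frac y{\sqrt{m_s}}\Big)\le\sum_{s\ge1}\min\Big\{1,C\Big(\frac{m_t}{y^2s}\Big)^{p/2}\Big\}\le\frac{Cm_t}{y^2}.
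\end{equation}
Define
$$
\rho_t=N_{0,t}/m_t,\qquad U_t=(V_{0,t}+\rho_t)I\{t<\tau\}.
$$
Let $t_*<t\le\tau$ and $u=\delta_{0,t-1}^Tx_t$. Since $x_t^TG_{0,t-1}^{-1}x_t\le C/m_t\le1$, identity \eqref{eq:recursion} gives
$$
\E(U_t-U_{t-1}\mid\cF_{t-1})\le\E\Big[I\{a_t=0\}\Big(\frac{C}{m_t}-\frac{u^2}2\Big)\,\Big|\,\cF_{t-1}\Big]-\frac{\eps_t\rho_{t-1}}{2m_t}.
$$
We have $\|\delta_{0,t-1}\|_\Sigma^2\ge cV_{0,t-1}/N_{0,t-1}$. So explorations contribute at most $(\eps_t/m_t)(C-cV_{0,t-1}/\rho_{t-1})$ to the expectation on the right. A greedy pull contributes a positive amount only if $|u|\le C/\sqrt{m_t}$. By \eqref{eq:mistake}, greedy pulls therefore contribute at most $Cq_t/m_t$, where
$$
q_t=(1-\eps_t)F(C/\sqrt{m_t})+I\{t\le\tau,\ \|\delta_{1,t-1}\|>1/\sqrt{m_t}\}.
$$
Finally, $V/\rho+\rho\ge c\sqrt{V+\rho}$ whenever $V\ge0$ and $\rho\ge c_0$. Hence, for all $t>t_*$,
\begin{equation}\label{eq:drift}
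\E(U_t-U_{t-1}\mid\cF_{t-1})\le C\,\frac{\eps_t+q_t}{m_t}-c\,\frac{\eps_t}{m_t}\sqrt{U_{t-1}} .
\end{equation}
By \eqref{eq:crit} and \eqref{eq:arm1}, $\sum_{t_*<s\le t}\E q_s\le Cm_t$.

\medskip\noindent\emph{Step 2: tightness.}
Let $t_j=\min\{t:m_t\ge2^j\}$, and fix a large $j_0$ with $t_{j_0}\ge t_*$. On each block $(t_j,t_{j+1}]$ with $j\ge j_0$, we have $\sum\eps_s/m_s\ge1/2$ and $\sum(\eps_s+\E q_s)/m_s\le C$. Let $t_j\le\nu\le\nu'\le t_l$ be stopping times, and let $\cE\in\cF_\nu$ be an event on which $U_\nu\le y$. Then \eqref{eq:drift} gives
\begin{equation}\label{eq:os}
\E\Big[I_\cE\Big(U_{\nu'}+c\sum_{\nu<s\le\nu'}\frac{\eps_s}{m_s}\sqrt{U_{s-1}}\Big)\Big]\le y+C(l-j).
\end{equation}
Given a large $t$, define $k$ by $t_k\le t<t_{k+1}$. For a power of two $r$ with $2r\le k-j_0$, let $\cE_r$ be the event that $U_s\le r$ for some $s\in[t_{k-2r},t_{k-r})$. Outside $\cE_r$, the sum of $(\eps_s/m_s)\sqrt{U_{s-1}}$ over $(t_{k-2r},t_{k-r}]$ is at least $r^{3/2}/2$. Taking $\nu$ to be the first time that witnesses $\cE_{2r}$, we get
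$$
P(\cE_{2r}\setminus\cE_r)\le C/\sqrt r .
$$
For the largest admissible $r$, the choice $\nu=t_{j_0}$ gives $P(\cE_r^c)\le P(U_{t_{j_0}}>r)+C/\sqrt r$, which tends to zero as $t\to\infty$. Summing over powers of two, $\limsup_tP(\cE_r^c)\le C/\sqrt r$ for each fixed $r$. Apply \eqref{eq:os} once more, from the first time that witnesses $\cE_r$ until $U$ exceeds $r^2$ or round $t$ is reached. This gives
\begin{equation}\label{eq:tight}
\limsup_tP\Big(\max_{t_{k-r}\le s\le t}U_s>r^2\Big)\le C/\sqrt r .
\end{equation}

\medskip\noindent\emph{Step 3: counting greedy pulls.}
Suppose that $\tau=\infty$ and the maximum in \eqref{eq:tight} is at most $r^2$. Then $A_{t_{k-r}}\le r^2m_{t_{k-r}}\le r^22^{1-r}m_t$. For $t_{k-r}<s\le t$ we have $\|\delta_{0,s-1}\|\le Cr/\sqrt{m_s}$. By \eqref{eq:mistake}, a greedy pull of action 0 in such a round needs $\Delta(x_s)\le Cr/\sqrt{m_s}$ or $\|\delta_{1,s-1}\|>r/\sqrt{m_s}$. By \eqref{eq:crit} and \eqref{eq:arm1}, the expected number of greedy rounds $s\in(t_*,t\wedge\tau]$ with either property is at most $o(m_t)+Cm_t/r^2$. Let $t\to\infty$, then $r\to\infty$, then $t_*\to\infty$. We conclude that $A_t=o_P(m_t)$.

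\medskip\noindent\textbf{(iii) implies (i).}
Suppose that \eqref{eq:stable} holds and the problem is not crossing, so that $\Delta(x)\ge0$ almost surely. By \eqref{eq:expl}, $B_{i,t}\succeq cm_tI_d$ for large $t$, so Lemma \ref{lem:clt} gives \eqref{eq:clt}. Write $B_t=B_{0,t}$ and $n_t=\iota^TB_t\iota$. Then $N_{0,t}/n_t\to1$ in probability, and
\begin{equation}\label{eq:An}
A_t=n_t-m_t+o_P(n_t),\qquad \{1-o(1)\}m_t\le n_t\le\{1+o(1)\}t .
\end{equation}
The matrices $B_t$ inherit the following properties from $G_{0,t}$:
\begin{equation}\label{eq:B}
cm_tI_d\preceq B_t\preceq Cn_tI_d,\qquad B_{t+1}\preceq\{1+o(1)\}B_t,\qquad B_t\succeq\{1-o(1)\}B_s .
\end{equation}
The last holds uniformly in $t\ge s$ as $s\to\infty$.

\medskip\noindent\emph{Step 1: a stable design has few greedy pulls on short intervals.}
We claim that, for small $\omega>0$ and all sufficiently large $s\le t$ with $B_t\preceq(1+\omega)B_s$,
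\begin{equation}\label{eq:short}
(n_t-m_t)-(n_s-m_s)\le C\omega^3n_s ,
\end{equation}
where $C$ does not depend on $\omega$. Take any sequence of such pairs with $s\to\infty$. With probability tending to one,
\begin{equation}\label{eq:good}
\begin{gathered}
(1-\omega)B_s\preceq G_{0,s}\preceq G_{0,t}\preceq(1+2\omega)B_s,\qquad G_{1,s}\preceq2B_{1,s},\\
\lmin(G_{1,r})\ge cr\quad\text{for all }r\in[s,t].
\end{gathered}
\end{equation}
In a dominated problem the second line is Proposition \ref{prop:growth}. In a tied problem, \eqref{eq:clt} shows that for each $x$ the greedy rule selects either action with limiting probability $1/2$. Hence $\E N_{i,r}\sim r/2$, and \eqref{eq:stable} gives $N_{i,r}/r\to1/2$ in probability. So $n_r\sim r/2$ and $t\le2s$, and the second line follows from Lemma \ref{lem:slab}(a).

As $\|\iota\|_{B_s}=\sqrt{n_s}$, \eqref{eq:clt} shows that the event
$$
\cE=\big\{\|\delta_{0,s}+\iota/(\omega\sqrt{n_s})\|_{B_s}\le1,\ \|\delta_{1,s}\|_{B_{1,s}}\le1\big\}\in\cF_s
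$$
has probability bounded away from zero, for fixed $\omega$. Stop $M_{0,r}$ before any pull that would violate $G_{0,r}\preceq2B_s$. By the Doob and H\'ajek--R\'enyi inequalities, with conditional probability at least $1/2$ given $\cF_s$,
$$
\sup_{r\ge s}\|M_{0,r}-M_{0,s}\|_{B_s^{-1}}\le C,\qquad \sup_{r\ge s}\|M_{1,r}-M_{1,s}\|/r\le C/\sqrt s .
$$
So these bounds, $\cE$ and \eqref{eq:good} hold together with probability bounded away from zero. Work on that event, and let $r\in[s,t]$. We have $\|M_{1,s}\|\le C\sqrt s$, and thus $\|\delta_{1,r}\|\le C/\sqrt s\le C/\sqrt{n_s}$. Moreover
$$
\delta_{0,r}-\delta_{0,s}=G_{0,r}^{-1}\{M_{0,r}-M_{0,s}-(G_{0,r}-G_{0,s})\delta_{0,s}\}
$$
has $B_s$-norm at most $C+C\omega(1+1/\omega)\le C$. By \eqref{eq:mistake}, the covariate of a greedy pull of action 0 in $(s,t]$ satisfies
$$
0\le-\frac1{\omega\sqrt{n_s}}+C\|x\|_{B_s^{-1}}+\frac C{\sqrt{n_s}} .
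$$
For small $\omega$ this forces $\|x\|_{B_s^{-1}}^2\ge c/(\omega^2n_s)$. The sum of $\|x\|^2_{B_s^{-1}}$ over all pulls of action 0 in $(s,t]$ is $\operatorname{tr}\{B_s^{-1}(G_{0,t}-G_{0,s})\}\le3d\omega$. Hence $A_t-A_s\le C\omega^3n_s$ with probability bounded away from zero. By \eqref{eq:An}, $A_t-A_s$ differs from the nonrandom left side of \eqref{eq:short} by $o_P(n_s)$. This proves the claim.

\medskip\noindent\emph{Step 2: summing over intervals.}
Take $s_0$ large, and let $s_{j+1}$ be the first $t>s_j$ with $\det B_t\ge\exp(\omega/2)\det B_{s_j}$. By \eqref{eq:B}, $B_t\preceq(1+\omega)B_{s_j}$ on $[s_j,s_{j+1}]$. Comparing determinants in \eqref{eq:B} also gives
$$
m_{s_j}\le C\exp\{-(k-j)\omega/(2d)\}\,n_{s_k},\qquad j\le k .
$$
Put $f_j=n_{s_j}-m_{s_j}$ and $\lambda=1+C\omega^3$. By \eqref{eq:short}, $f_{j+1}\le\lambda f_j+C\omega^3m_{s_j}$. For small $\omega$ we have $\lambda\le\exp\{\omega/(4d)\}$, so
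$$
f_k\le\lambda^k|f_0|+C\omega^3n_{s_k}\sum_{l\ge1}\exp\{-l\omega/(4d)\}\le\{o(1)+C\omega^2\}n_{s_k}.
$$
For $t\in[s_k,s_{k+1}]$ we have $n_t-m_t\le f_k+\omega n_{s_k}$. Since $\omega$ is arbitrary, $n_t\sim m_t$. Therefore $A_t=o_P(m_t)$ and $cm_tI_d\preceq B_t\preceq Cm_tI_d$.

\medskip\noindent\emph{Step 3: a normal limit produces greedy pulls.}
Fix $y>0$. By \eqref{eq:clt} and the bounds on $B_{0,t}$ and $B_{1,t}$, the event
$$
\cE_s'=\big\{\|\sqrt{m_s}(\delta_{0,s-1}-\delta_{1,s-1})-(y+2)\iota\|\le1/L\big\}
$$
has probability at least some $\pi>0$ for all $s$ beyond some $s'$. On $\cE_s'$ the greedy rule selects action 0 whenever $\Delta(x_s)\le y/\sqrt{m_s}$. Put $v_s=(1-\eps_s)F(y/\sqrt{m_s})$, $S_t=\sum_{s'<s\le t}v_s$ and $Y_t=\sum_{s'<s\le t}v_sI_{\cE'_s}$. Then $Y_t$ is at most the compensator of $A_t$, which is $o_P(m_t)$ by Lemma \ref{lem:sl}. Since $0\le Y_t\le S_t$ and $\E Y_t\ge\pi S_t$, we have $P(Y_t\ge\pi S_t/2)\ge\pi/2$. Thus $S_t=o(m_t)$, which is \eqref{eq:crit}.

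\medskip\noindent\textbf{Summable schedules.}
Let $\hat\beta^\circ_{1,t}$ be the estimator that would result if action 1 were chosen in every round after $T_0$. It converges almost surely. Choose $R>L\|\beta_0\|$ such that $\{\sup_tL\|\hat\beta^\circ_{1,t}\|<R\}$ has positive probability. The event $\{\hat\beta_{0,T_0}^Tx<-R\text{ on the support of }x\}$ has positive probability because $e_{0,t}$ has support $\R$. The event that no exploration selects action 0 has probability $\prod_{t>T_0}(1-\eps_t/2)>0$. These three events are independent. On their intersection action 0 is never pulled after $T_0$, and $\hat\beta_{0,t}=\hat\beta_{0,T_0}\ne\beta_0$ forever. \qed

\subsection{Proof of Corollary \ref{cor:three}}
Summable schedules fail at every parameter value, and all other schedules satisfy Assumption \ref{as:3}(b). This gives (i). If $\beta_0\ne\beta_1$, then $F(u)\le Cu$. When $m_t/t^{2/3}\to\infty$, the left side of \eqref{eq:crit} is therefore $o(t^{2/3})$, and \eqref{eq:crit} holds. Conversely, let $\Delta(x)$ be the distance from $z$ to one face of the box, so that $F(u)\ge cu$ for small $u$. Then \eqref{eq:crit} implies $(t-2m_t)/\sqrt{m_t}=o(m_t)$, and so $t=o(m_t^{3/2})$. This gives (ii). At a tie, \eqref{eq:crit} is equivalent to $2m_t/t\to1$, which also implies the condition in (ii). This gives (iii). \qed

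\subsection{Proof of Theorem \ref{thm:limit}}
Index the pulls of action 0 by $n$. Let $X_n$ be the number of explorations among the first $n$. Unlabeled sums run over these $n$ pulls. The statements in Steps 1 and 2 hold almost surely.

\medskip\noindent\emph{Step 1: reduction to one martingale.}
Corollary \ref{cor:comp} gives $\|\delta_{1,t}\|^2=O(\log t/t)$. By \eqref{eq:mistake} and Lemma \ref{lem:energy},
$$
\sum_{\text{greedy}}z^2=O(\log^2n).
$$
Lemma \ref{lem:slab}(b) then shows that $A_t<t^{3/4}$ eventually, and $m_t=o(t^{2/3})$. Hence, uniformly over the rounds $t$ with $N_{0,t}=n$, we have $\|\delta_{1,t}\|=o(n^{-1/2})$ and $X_n\sim m_t\ge n^c$.

Let $\ell=1-z\,\E z/\E z^2$, so that $\E(\ell z)=0$. Put
$$
\kappa=\E\ell^2,\qquad Q_n=\sum\ell^2,\qquad Y_n=\sigma_0^{-1}\sum\ell e,\qquad Z_n=Y_n/\sqrt{Q_n}.
$$
The exploration covariates are i.i.d., and the Cauchy--Schwarz inequality handles the greedy ones. This gives $Q_n\asymp n$, $\sum z^2\asymp X_n$ and $\sum\ell z=O(X_n^{2/3}+\sqrt n\log n)$. So the cosine of the angle between the data vectors $\ell$ and $z$ in $\R^n$ is $O(n^{-c})$.

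Let $\tilde\ell$ be the residual of $\ell$ after projection on $z$. It is also the residual of the constant vector, so $\iota^T\delta_0=\langle\tilde\ell,e\rangle/\|\tilde\ell\|^2$ and $\iota^TG_0^{-1}\iota=\|\tilde\ell\|^{-2}$. The unit vectors along $\tilde\ell$ and $\ell$ lie in the column space of the design and differ by $O(n^{-c})$. The projection of the error vector on this space has squared length $V_0=O(\log n)$. Therefore
\begin{equation}\label{eq:Z}
\frac{\iota^T\delta_0}{\sigma_0(\iota^TG_0^{-1}\iota)^{1/2}}=Z_n+o(1),\qquad \iota^TG_0^{-1}\iota\asymp1/n .
\end{equation}

\medskip\noindent\emph{Step 2: the sign of $Z_n$ determines the type of pull.}
Since $\|\delta_0\|^2=O(\log n/X_n)$, the slope of $\hat\beta_0-\hat\beta_1$ tends to $-\gamma$. Its intercept is $\iota^T\delta_0+o(n^{-1/2})$. Fix $\omega,\omega'>0$ and let $n$ be large. If $Z_n<-\omega$, the next pull must be an exploration. If $Z_n>\omega$, each round yields a greedy pull with conditional probability at least $c\omega/\sqrt n$. Because $\alpha>1/3$, we have $\eps_t=o(m_t^{-1/2})$, which is $o(n^{-1/2})$ when $X_n\ge\omega'n$. In that case the next pull is an exploration with conditional probability $o(1)$. At most $\omega'n+1$ explorations follow indices $k<n$ with $X_k<\omega'k$. As $\omega'$ is arbitrary, Lemma \ref{lem:sl} shows that only $o(n)$ explorations follow indices $k<n$ with $Z_k>\omega$. Explorations contribute $\kappa X_n+o(n)$ to $Q_n$, so
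\begin{equation}\label{eq:sandwich}
\sum_{k<n}(Q_{k+1}-Q_k)I\{Z_k<-\omega\}-o(n)\le\kappa X_n\le\sum_{k<n}(Q_{k+1}-Q_k)I\{Z_k\le\omega\}+o(n).
\end{equation}

\medskip\noindent\emph{Step 3: passage to the limit.}
Let $n(q)=\max\{n:Q_n\le q\}$. When each covariate is revealed before its error, $Y_n$ is a martingale with conditional variance $Q_n$, and its increments have bounded conditional $p$th moments. By the martingale functional central limit theorem \citep[Chapter 4]{hall1980}, $Y_{n(\mu\,\cdot)}/\sqrt\mu$ converges weakly to $W$ as $\mu\to\infty$. Let $\omega\to0$ in \eqref{eq:sandwich}. It follows that, jointly with this convergence, $\kappa X_{n(\mu q)}/\mu$ converges locally uniformly to $\Psi(q)=\int_0^qI\{W(v)<0\}dv$.

The process $-W$, time-changed by the inverse of $\Psi$, is a reflected Brownian motion \citep[Section 6.3]{karatzas1991}. So $W(\tau)<0$ almost surely, and $\Psi$ has slope one near $\tau$. Take $\mu=\kappa m_t$. Since $\kappa X_{N_{0,t}}/\mu\to1$, the pair $(Q_{N_{0,t}}/\mu,\,Y_{N_{0,t}}/\sqrt\mu)$ converges in distribution to $(\tau,W(\tau))$. Now use \eqref{eq:Z} and $\hat\sigma_{0,t}\to\sigma_0$. \qed

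\section{Technical Results}\label{sec:tech}

\begin{lemma}[Martingale strong law]\label{lem:sl}
Let $\xi_s$ have conditional mean zero and conditional $r$th absolute moment at most $Cw_s$, where $1<r\le2$ and $w_s\ge0$ is predictable. Then $\sum_{s\le t}\xi_s=O(1)+o(\sum_{s\le t}w_s)$ almost surely. In particular, a sum of bounded nonnegative adapted variables equals $1+o(1)$ times its compensator, plus $O(1)$.
\end{lemma}
\begin{proof}
With $S_s=1+\sum_{l\le s}w_l$ we have $\sum w_s/S_s^r<\infty$. A martingale converges where the conditional $r$th absolute moments of its increments are summable \citep[Theorem 2.17]{hall1980}. So $\sum\xi_s/S_s$ converges, and summation by parts finishes the proof.
\end{proof}

The next lemma is essentially due to \citet{laiwei1982}.

\begin{lemma}[Least squares recursion]\label{lem:energy}
Fix an action. For a pull after the warm-up, with covariate $x$ and error $e$, let $u=\delta^Tx$ and $h=x^TG^{-1}x$, where $\delta$ and $G$ are taken just before the pull. The pull changes $V$ by
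\begin{equation}\label{eq:recursion}
(-u^2+2ue+he^2)/(1+h).
\end{equation}
Under Assumptions \ref{as:1} and \ref{as:2}, after $N$ pulls, $V+\sum\{u^2+h(1+e^2)\}=O(\log N)$ almost surely. In particular $\hat\sigma_{i,t}^2\to\sigma_i^2$ if $N_{i,t}\to\infty$.
\end{lemma}
\begin{proof}
Identity \eqref{eq:recursion} is algebraic and follows from the Sherman--Morrison formula. Each pull multiplies $\det G$ by $1+h$, so $\sum h/(1+h)\le\sum\log(1+h)=O(\log N)$. Lemma \ref{lem:sl} with $r=p/2$ gives $\sum he^2/(1+h)=O(\log N)$. With $r=2$ it gives $\sum ue/(1+h)=O(1)+o(\sum u^2/(1+h))$. Sum \eqref{eq:recursion}, and note that $h\le L^2/\lmin(G_{i,T_0})$. Finally, $N\hat\sigma^2=\sum e^2-V$, with the sum over all pulls.
\end{proof}

\begin{lemma}[Large subsamples]\label{lem:slab}
Let Assumption \ref{as:1} hold. (a) For each $\eta>0$ there is $c>0$ such that, almost surely for all large $t$, every $S\subset\{1,\dots,t\}$ with $|S|\ge\eta t$ has $\lmin(\sum_{s\in S}x_sx_s^T)\ge ct$. (b) If the density is bounded, then in the same sense $|S|\ge t^{3/4}$ implies $\lmin(\sum_{s\in S}x_sx_s^T)\ge ct^{1/4}$.
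\end{lemma}
\begin{proof}
The slabs $\{x:|g^Tx|\le r\}$ with $\|g\|=1$ form a Vapnik--Chervonenkis class. So the number of $x_1,\dots,x_t$ in a slab differs from its mean by $O(\sqrt{t\log t})$, uniformly over slabs and almost surely. Hyperplanes have probability zero, so by compactness $\sup_gP(|g^Tx|\le r)\to0$ as $r\to0$. For a bounded density the supremum is at most $Cr$. Take $r$ to be a small constant in (a), and a small multiple of $t^{-1/4}$ in (b). Then at least half of $S$ lies outside each slab, and the smallest eigenvalue is at least $r^2|S|/2$.
\end{proof}

\begin{lemma}[Caps]\label{lem:cap}
Let the covariates be regular, and let $K$ be the support of $x$.
\begin{enumerate}[(a)]
\item There is a constant $C$ such that $\max_{x\in K'}x^TSx\le C\,\E(x^TSx\mid x\in K')$ for every $S\succeq0$ and every closed convex $K'\subset K$ of positive probability.
\item Let $D=\max_Kb^Tx>0$, $s(x)=b^Tx/D$ and $K_\alpha=\{x\in K:s(x)\ge\alpha\}$. For $\alpha<1$, $x\in K$ and $g\in\R^d$,
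$$
|g^Tx|\le2\max\Big\{1,\frac{1-s(x)}{1-\alpha}\Big\}\max_{x'\in K_\alpha}|g^Tx'| .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) It suffices to take $S=gg^T$. Let $x^*$ maximize $|g^Tx|$ on $K'$. On $x^*+(K'-x^*)/4\subset K'$ we have $|g^Tx|\ge|g^Tx^*|/2$. This contraction multiplies volume by $4^{1-d}$ and, by concavity, multiplies $\phi$ by at least $1/4$. So the contracted set has conditional probability at least $c$.

(b) Only the case $s(x)<\alpha$ needs proof. Take $x^*\in K$ with $s(x^*)=1$, and put $\lambda=(1-\alpha)/\{1-s(x)\}$. Then $x'=(1-\lambda)x^*+\lambda x\in K_\alpha$ and $x=\{x'-(1-\lambda)x^*\}/\lambda$.
\end{proof}

The last lemma is a version of Theorem 3 of \citet{laiwei1982}.

\begin{lemma}[Stability implies normality]\label{lem:clt}
Under Assumptions \ref{as:1} and \ref{as:2}, \eqref{eq:stable} with $\lmin(B_{i,t})\to\infty$ implies \eqref{eq:clt}. The same holds for a single action.
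\end{lemma}
\begin{proof}
For fixed $g_0,g_1$, the variable $\sum_i\sigma_i^{-1}g_i^TB_{i,t}^{-1/2}M_{i,t}$ is a martingale sum when covariates and actions are revealed before errors. Only one action is pulled in each round, so its conditional variance is $\sum_ig_i^TB_{i,t}^{-1/2}G_{i,t}B_{i,t}^{-1/2}g_i$. This tends to $\sum_i\|g_i\|^2$ in probability. The coefficients of the errors tend to zero uniformly, so Assumption \ref{as:2} gives the conditional Lindeberg condition. The martingale central limit theorem \citep[Corollary 3.1]{hall1980}, the Cram\'er--Wold device and Slutsky's lemma give \eqref{eq:clt}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arya and Sriperumbudur(2023)]{arya2023}
Arya, S. and Sriperumbudur, B. K. (2023). Kernel $\epsilon$-greedy for multi-armed bandits with covariates. arXiv:2306.17329.

\bibitem[Bastani et al.(2021)]{bastani2021}
Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67:1329--1349.

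\bibitem[Chen et al.(2021)]{chen2021}
Chen, H., Lu, W., and Song, R. (2021). Statistical inference for online decision-making: In a contextual bandit setting. \emph{Journal of the American Statistical Association}, 116:240--255. arXiv:2010.07283.

\bibitem[Deshpande et al.(2018)]{deshpande2018}
Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. In \emph{International Conference on Machine Learning}.

\bibitem[Duan et al.(2024)]{duan2024}
Duan, C., Ma, W., Jiang, J., and Xia, D. (2024). Regret minimization and statistical inference in online decision making with high-dimensional covariates. arXiv preprint.

\bibitem[Goldenshluger and Zeevi(2013)]{goldenshluger2013}
Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. \emph{Stochastic Systems}, 3:230--261.

\bibitem[Guo and Xu(2026)]{guo2026}
Guo, Y. and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

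\bibitem[Hall and Heyde(1980)]{hall1980}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Han(2026)]{han2026}
Han, Q. (2026). Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

\bibitem[Karatzas and Shreve(1991)]{karatzas1991}
Karatzas, I. and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition.

\bibitem[Khamaru and Zhang(2024)]{khamaru2024}
Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv preprint.

\bibitem[Lai and Robbins(1982)]{lairobbins1982}
Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. \emph{Advances in Applied Mathematics}, 3:50--73.

\bibitem[Lai and Wei(1982)]{laiwei1982}
Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{The Annals of Statistics}, 10:154--166.

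\bibitem[Ma et al.(2026)]{ma2026}
Ma, W., Cai, T. T., and Wei, Y. (2026). Optimal regret--inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557.

\bibitem[Nie et al.(2018)]{nie2018}
Nie, X., Tian, X., Taylor, J., and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Praharaj and Khamaru(2025)]{praharaj2025}
Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.

\bibitem[Shen et al.(2026)]{shen2026}
Shen, Y., Zhang, Y., and Zhou, W.-X. (2026). SGD with dependent data: Optimal estimation, regret, and inference. arXiv:2601.01371.

\bibitem[Zhang et al.(2020)]{zhang2020}
Zhang, K. W., Janson, L., and Murphy, S. A. (2020). Inference for batched bandits. In \emph{Advances in Neural Information Processing Systems}, 33.

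\bibitem[Zhang et al.(2021)]{zhang2021}
Zhang, K. W., Janson, L., and Murphy, S. A. (2021). Statistical inference with M-estimators on adaptively collected data. In \emph{Advances in Neural Information Processing Systems}, 34.

\end{thebibliography}

\end{document}
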